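\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{coroll}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assum}{Assumption}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\sat}{sat}
\newcommand{\R}{\mathbb{R}}
\newcommand{\avg}[1]{\langle #1\rangle}

\title{Exact and resilient source seeking for robot swarms\\ over switching directed networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A recent distributed scheme brings the centroid of a robot swarm near the source of a scalar field, provided that the graph is fixed and undirected, all readings are correct, and the robots stay in a prescribed shell. We give a different law, with one scalar state per robot, that lifts these three restrictions and reaches the source itself. The robots are single integrators with a common orientation. The field is positive, vanishes at infinity, and has a bounded Hessian and a single critical point. The graph may be directed and switching if it mixes uniformly. Some links may carry arbitrary readings forever, provided that an $\ell_1$ margin, which weighs the other links against them in every direction, is positive. If the other readings are noise-free, explicit gains drive every robot to the source from every initial configuration, exponentially fast when the maximum is non-degenerate. A gain schedule that knows only the attack budget retains exact convergence. The margin condition is sharp for this law: on a fixed graph and at small gain, a negative margin lets an attacker prevent convergence. With a floor on the formation size and a start in formation, sufficiently small noise of size $\nu$ leaves an error $O(\sqrt{\nu})$ at a non-degenerate maximum.
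\end{abstract}

\section{Introduction}

\subsection{Motivation and aim}
A swarm can sense the slope of a field by comparing simultaneous readings, which makes it a natural tool for locating a leak or a transmitter. Bautista, Acuaviva, Hinojosa, Yao, Jimenez and Garcia de Marina \cite{bautista}, building on \cite{acuaviva}, showed that this requires neither a leader nor a symmetric formation. Their main result \cite[Theorem 1]{bautista} concerns single integrators on a fixed, connected, undirected graph. It states that the centroid settles in a neighborhood of the source if two consensus estimators start at zero and are fast enough, the formation is small enough for a given shell around the source, and the robots never leave that shell.

Three questions remain. Can the swarm reach the source itself, from anywhere, without an assumption on its own trajectory? Can the links be one-way and intermittent? Can some sensors be wrong? The last question is pressing because the direction followed in \cite{bautista} is linear in the readings, so a single bad reading can shift it without bound. We answer all three positively with one control law.

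\subsection{Overview of the proposed strategy}
The robots run a displacement-based formation controller with two changes. First, each robot is attracted slightly more by neighbors with a higher reading, and slightly less by those with a lower one. Every correct comparison then pushes the swarm uphill, up to a curvature error, and a false comparison can only push with bounded force. Second, the robots vote on the size of the formation. It grows when enough differences of readings are too large to be explained by curvature, and shrinks otherwise.

The vote removes the bias caused by a formation of fixed size, and it also prevents a collapse away from the source. No robot estimates the centroid or the gradient, and no dither is injected.

\subsection{Earlier solutions: comparison and trade-offs}
Formation-based methods typically guarantee convergence to a neighborhood. This is so for circular formations with imperfect communication \cite{brinon}, for consensus filters \cite{likongguo}, and for stochastic finite differences on a bounded domain \cite{atanasov}. Michael et al.\ \cite{michael} avoid both dither and a separation of time scales, and they track a moving source. They assume a fixed graph and a global Polyak--{\L}ojasiewicz inequality, their gradient estimate needs the neighbors of each robot to span the space, and a residual error remains. Directed graphs are treated in \cite{liyousong} with stochastic dither, for fixed topologies and quadratic fields.

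Exact convergence is known when each agent probes the function itself, for instance with a decaying dither \cite{yilmaz} or in gradient-free convex optimization over digraphs \cite{pang}. We are not aware of a distributed, dither-free formation law that is globally and exactly convergent for the signals of \cite{bautista}, even on a fixed graph with correct readings.

Several ingredients of our design come from elsewhere. Resizing a sensing formation goes back at least to \cite{ogren}. Expanding or contracting a stencil according to a quadratic test is standard in direct search \cite{kolda}. A potential that combines the objective with the squared radius is used in \cite{storm} for trust-region methods with unreliable models. Attraction towards better agents is the principle of consensus-based optimization \cite{cbo}. Saturation against sensor attacks is used in \cite{chenkarmoura}, and our margin is a form of the null-space condition of $\ell_1$ decoding \cite{candes,roy}; these works estimate a fixed parameter from linear measurements. The tools for switching graphs are classical \cite{moreau,nedic}. Our contribution is a law that combines these ideas, together with a global analysis in which the measured slope, the sensing geometry and the attack all depend on the motion.

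There are costs. Exact convergence shrinks the formation to a point, so physical robots need the floor on its size studied in Section~\ref{sec:noise}. The speed is not constant, and we do not treat the unicycles of \cite[Theorem 2]{bautista}. The attacker may falsify field readings, but not relative positions or the other messages. Our constants are conservative.

\subsection{Extensions over the main theorem of \cite{bautista}}
For the same robots and signals, we obtain the following.
\begin{itemize}
\item \textbf{Global and exact convergence.} With noise-free readings, a non-degenerate reference shape and explicit gains, all robots converge to the source from any initial positions. The rate is exponential at a non-degenerate maximum (Theorem~\ref{th:main}).
\item \textbf{Switching directed graphs.} Uniform joint strong connectivity is enough. No balance is needed, and a robot may hear one neighbor at a time (Proposition~\ref{prop:net}).
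\item \textbf{Falsified readings.} The same conclusions hold under every attack whose budget leaves a positive margin. On a large regular ring, any fixed fraction below $1/6$ of the sensors may be arbitrarily wrong (Example~\ref{ex:ring}). On fixed graphs and at small gain, the threshold is sharp for our law (Proposition~\ref{prop:sharp}).
\item \textbf{No tuning to the field or the network.} A gain schedule that depends only on the attack budget retains exact convergence, with a slower guaranteed rate (Theorem~\ref{th:free}). It survives finitely many arrivals and departures if the final team satisfies the assumptions (Corollary~\ref{cor:fail}).
\end{itemize}

\subsection{Organization}
Section~\ref{sec:pre} sets up the model, and Section~\ref{sec:margin} studies the margin. Section~\ref{sec:arch} gives the control law and the two convergence theorems. Section~\ref{sec:res} covers failures, sharpness and noise, and Section~\ref{sec:con} lists open questions. The proofs of three auxiliary results are in the Appendix.

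\section{Preliminaries and problem formulation}\label{sec:pre}

\subsection{Notation}
The Euclidean norm and the induced matrix norm are written $\|\cdot\|$. For a family $z=(z_1,\dots,z_N)$ of scalars or vectors, $\osc z:=\max_{i,j}\|z_i-z_j\|$. For real $y$ we put $y_+:=\max\{y,0\}$ and $\sat y:=\max\{-1,\min\{1,y\}\}$.

\subsection{Switching directed graphs}
The network of $N$ robots is described by measurable weights $a_{ij}(t)\ge0$ with $a_{ii}=0$ and $\sum_j a_{ij}\le1$. Each robot can enforce this normalization locally. If $a_{ij}(t)>0$, robot $i$ senses and hears robot $j$ through the \emph{link} $(i,j)$. The Laplacian is $(Lz)_i=\sum_j a_{ij}(z_i-z_j)$, and $\Phi(t,s)$ is the row-stochastic transition matrix of $\dot z=-L(t)z$.

\begin{assum}[Uniform mixing]\label{as:mix}
There is $\tau>0$ such that $\osc(\Phi(t+\tau,t)z)\le\frac12\osc z$ for all $t\ge0$ and $z\in\R^N$.
\end{assum}

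Iterating, and projecting on unit vectors when the $z_i$ are vectors, gives
\begin{equation}\label{eq:contr}
\osc(\Phi(t,s)z)\le 2e^{-\kappa(t-s)}\osc z\quad(t\ge s),\qquad \kappa:=(\ln2)/\tau .
\end{equation}
As $t'$ increases, the entries of each column of $\Phi(t',t)$ lie in nested intervals of vanishing length. Hence all rows converge to one probability vector $\pi(t)^\top$, whose entries measure the influence of the robots \cite{nedic}. Differentiating $\pi(s)^\top=\pi(t)^\top\Phi(t,s)$ in $t$ gives $\dot\pi^\top=\pi^\top L$, so that
\begin{equation}\label{eq:pi}
\dot z=-Lz+f\quad\Longrightarrow\quad \frac{d}{dt}\sum_i\pi_iz_i=\sum_i\pi_if_i .
\end{equation}
For constant weights $\pi$ is constant, and for symmetric weights $\pi_i=1/N$. The robots never compute $\pi$.

We fix a window length $T>0$. For quantities $f_{ij}(\cdot)$ attached to the links, let
\[
\avg{f}_t:=\frac1T\int_t^{t+T}\sum_{i,j}\pi_i(s)a_{ij}(s)f_{ij}(s)\,ds .
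\]
Note that $\avg{1}_t\le1$.

\subsection{Robot dynamics and reference deployment}
Robot $i$ has position $p_i\in\R^m$ and dynamics $\dot p_i=u_i$. On its links it measures $e_{ij}:=p_j-p_i$ in a commonly oriented frame. It is assigned a constant vector $d_i\in\R^m$ with $\|d_i\|\le\frac12$, and we write $d_{ij}:=d_j-d_i$. The \emph{reference deployment} $d=(d_1,\dots,d_N)$ is \emph{non-degenerate} if it lies in no affine hyperplane, that is, if its covariance matrix $P(d)$ is positive definite. It need not be centered.

\subsection{The scalar field, the readings and the problem}
We use the class of fields of \cite[Definition 2]{bautista}, except that no bound on the gradient is needed.

\begin{defn}\label{def:signal}
A \emph{signal} is a $C^2$ function $\sigma:\R^m\to(0,\infty)$ that tends to zero at infinity, whose only critical point is its maximizer $p_\sigma$, and whose Hessian satisfies $\|H_\sigma\|\le2M$ everywhere.
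\end{defn}

In particular,
\begin{equation}\label{eq:taylor}
|\sigma(y)-\sigma(x)-\nabla\sigma(x)^\top(y-x)|\le M\|y-x\|^2 .
\end{equation}
On the link $(i,j)$, robot $i$ obtains a number $\Delta_{ij}(t)$, the reading received from $j$ minus its own. Given a noise level $\nu\ge0$, the link is \emph{sound} at time $t$ if $|\Delta_{ij}-(\sigma(p_j)-\sigma(p_i))|\le\nu$, and \emph{falsified} otherwise.

\begin{defn}
The readings have \emph{attack budget} $B\ge0$ if the indicator $\chi$ of the falsified links satisfies $\avg{\chi}_t\le B$ for all $t\ge0$.
\end{defn}

The falsified values need only be measurable in time. The attacker may know the whole state and may change its targets at will.

\begin{problem}[Exact source seeking]\label{prob}
Find a law that uses only the data available on each robot's links and ensures $p_i(t)\to p_\sigma$ for all $i$, from all initial positions.
\end{problem}

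A solution also solves \cite[Problem 1]{bautista}, which asks that the centroid eventually stay within a given distance of $p_\sigma$, for all such distances at once.

\section{Ascent margins for generic deployments}\label{sec:margin}

Suppose that the gradient points along the unit vector $n$. Under our law, a sound link will push uphill in proportion to $|n^\top d_{ij}|$, and a falsified link can at worst push downhill by the same amount. This suggests the following quantity.

\begin{defn}
The \emph{ascent margin} at budget $B$ is
\[
\gamma(B):=\inf\ \avg{(1-2\chi_{ij})\,|n^\top d_{ij}|}_t ,
\]
where the infimum runs over $t\ge0$, unit vectors $n$, and measurable $\chi_{ij}(\cdot)\in[0,1]$ with $\avg{\chi}_t\le B$.
\end{defn}

The margin does not depend on the signal. Since $\|d_{ij}\|\le1$, we have $|\gamma(B)|\le1$ and $\gamma(B)\ge\gamma(0)-2B$. Thus some positive budget has a positive margin whenever $\gamma(0)>0$. The choice $\chi\equiv\frac12$ shows that $\gamma(B)>0$ forces $B<\frac12$.

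\begin{prop}[Connectivity gives a margin]\label{prop:net}
Let $d$ be non-degenerate.
\begin{enumerate}
\item[(i)] Suppose that, for some $\delta>0$ and every $t\ge0$, the links with $\int_t^{t+T}a_{ij}\ge\delta$ form a strongly connected digraph. Then Assumption~\ref{as:mix} holds and $\gamma(0)>0$.
\item[(ii)] Suppose that the weights are constant and symmetric, with algebraic connectivity $\lambda_2>0$. Then one may take $\tau=\ln(2N)/(2\lambda_2)$, and $\gamma(0)\ge2\lambda_2\lambda_{\min}(P(d))$ for every $T$.
\end{enumerate}
\end{prop}
\begin{proof}
See Appendix~\ref{app:net}.
\end{proof}

Part (ii) covers the networks of \cite{bautista}. The tolerable budget can be large even on a very sparse graph.

\begin{example}\label{ex:ring}
Let $d$ be a regular $N$-gon of radius $\frac12$ in the plane, and let each robot hear its two adjacent robots with weight $\frac12$. Then $|n^\top d_{ij}|=\sin(\pi/N)|\cos\varphi|$, where $\varphi$ ranges over $N$ equally spaced angles. The worst $\chi$ selects the fraction $B$ of the links on which $|\cos\varphi|$ is largest. Comparing the sums with integrals gives, for $0\le B\le1$,
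\[
\frac{\gamma(B)}{\sin(\pi/N)}=\frac2\pi\Big(1-2\sin\frac{\pi B}{2}\Big)+O(1/N).
\]
So each $B<\frac13$ has a positive margin for large $N$. A broken sensor spoils four links, of total weight $2/N$. Hence any fixed fraction below $\frac16$ of the sensors may be broken, wherever they are.
\end{example}

The vote on the formation size will count links instead of weighting them by $|n^\top d_{ij}|$. The margin controls this count as well.

\begin{lemma}[Counting informative links]\label{lem:count}
Let $\gamma(B)\ge4\eta>0$. For every unit vector $n$ and every $t$, the indicator $J$ of the links with $|n^\top d_{ij}|\ge2\eta$ satisfies $\avg{J}_t\ge2B+2\eta$.
\end{lemma}
\begin{proof}
Put $w=\avg{J}_t$ and $\chi=\min\{\frac12,B/w\}J$, with $\chi=0$ if $w=0$. This $\chi$ is admissible, and the links with $J=0$ contribute at most $2\eta$. Hence $4\eta\le(w-2B)_++2\eta$.
\end{proof}

\section{Distributed architecture and exact convergence}\label{sec:arch}

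\subsection{The control law}
Robot $i$ stores a scalar $\rho_i$, its opinion of the formation size. It broadcasts its reading, $\rho_i$ and $d_i$. From each link it extracts a \emph{comparison} and a \emph{vote},
\begin{equation}\label{eq:sv}
s_{ij}=\sat\frac{\Delta_{ij}}{\Lambda\rho_i^2}\in[-1,1],\qquad
v_{ij}=\sat\Big[\Big(\frac{|\Delta_{ij}|}{\Gamma\rho_i^2}-1\Big)_+\Big]\in[0,1],
\end{equation}
and it applies
\begin{equation}\label{eq:law}
\left\{\begin{aligned}
\dot\rho_i&=\sum_ja_{ij}\big(\rho_j-\rho_i+\theta v_{ij}\rho_i\big)-\theta\ell(\rho_i-r),\\
u_i&=\sum_ja_{ij}\big[(1+\theta s_{ij})e_{ij}-(\rho_jd_j-\rho_id_i)\big]+\dot\rho_id_i .
\end{aligned}\right.
\end{equation}
Here $\theta,\ell,\Lambda,\Gamma$ are positive gains and $r\ge0$ is a floor on the size. The initial values are arbitrary subject to $\rho_i(0)>0$ and $\rho_i(0)\ge r$.

The quantity $\min_i(\rho_i-r)$ decays at most exponentially, so $\rho_i>0$ and $\rho_i\ge r$ at all times. The right-hand side grows at most linearly, whatever the readings, so solutions do not escape in finite time. For prescribed measurable reading errors it is also locally Lipschitz, and the solution is unique. Our statements apply to every Carath\'eodory solution on $[0,\infty)$.

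For later use, we allow robot $i$ to have its own time-varying gains $\theta_i,\ell_i,\Lambda_i,\Gamma_i$. In the variables $q_i:=p_i-\rho_id_i$, the closed loop reads
\begin{equation}\label{eq:cl}
\begin{aligned}
\dot q&=-Lq+f, & f_i&=\theta_i\sum_ja_{ij}s_{ij}e_{ij},\\
\dot\rho&=-L\rho+h, & h_i&=\theta_i\Big[\rho_i\sum_ja_{ij}v_{ij}-\ell_i(\rho_i-r)\Big].
\end{aligned}
\end{equation}
Define the \emph{center}, the \emph{size} and the \emph{disagreement} by
\[
c:=\sum_i\pi_iq_i,\qquad D:=\sum_i\pi_i\rho_i,\qquad Z:=\osc q+\osc\rho .
\]
By \eqref{eq:pi}, $\dot c=\sum_i\pi_if_i$ and $\dot D=\sum_i\pi_ih_i$. Since $e_{ij}-Dd_{ij}=q_j-q_i+(\rho_j-D)d_j-(\rho_i-D)d_i$, we have
\begin{equation}\label{eq:Z}
\|q_i-c\|\le Z,\qquad|\rho_i-D|\le Z,\qquad\|e_{ij}-Dd_{ij}\|\le Z .
\end{equation}
If $\ell_i\le1$, then also $|h_i|\le\theta_i\rho_i$.

\subsection{Preservation of the shape}
The next two lemmas hold for arbitrary readings. The first says that the swarm becomes close to a scaled copy of $d$.

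\begin{lemma}[Relative shape error]\label{lem:shape}
Let Assumption~\ref{as:mix} hold, and suppose that $\theta_i\le\bar\theta\le1/(50\tau)$ and $\ell_i\le1$ on $[t_0,\infty)$. Then, for $t\ge t_0$,
\[
\frac{Z(t)}{D(t)}\le2e^{-(t-t_0)/(2\tau)}\frac{Z(t_0)}{D(t_0)}+16\bar\theta\tau .
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:shape}.
\end{proof}

We call $[kT,(k+1)T]$ \emph{window $k$}, and write $c_k=c(kT)$, $D_k=D(kT)$ and $g_k=\nabla\sigma(c_k)$.

\begin{lemma}[Geometry in one window]\label{lem:geom}
Let Assumption~\ref{as:mix} hold, and let $0<\theta T\le\beta\le1/160$. Suppose that $Z\le\beta D$, $|\theta_i/\theta-1|\le\beta$ and $\ell_i\le1$ throughout window $k$. Then, in that window and for both $b=1$ and $b=\theta_i/\theta$,
\begin{gather}
|b\rho_i-D_k|\le4\beta D_k,\qquad\|be_{ij}-D_kd_{ij}\|\le4\beta D_k,\label{eq:g1}\\
\max\{\|\dot c\|,|\dot D|\}\le1.03\,\theta D_k,\qquad\|p_i-c_k\|\le0.6\,D_k.\label{eq:g2}
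\end{gather}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:geom}.
\end{proof}

\subsection{Ascent and size over one window}
We choose
\begin{equation}\label{eq:gains}
0<\eta\le\frac{\gamma(B)}4,\qquad\Lambda\ge M,\qquad\ell=B+\eta,\qquad\Gamma=\frac{16\Lambda}{\eta^2},
\end{equation}
and abbreviate
\[
\beta=\frac{\eta}{40},\qquad K=\frac{8\Lambda}{\eta},\qquad R=\frac{2\Gamma}{\eta}=\frac{32\Lambda}{\eta^3}.
\]
Then $\eta\le\frac14$, $\beta\le\frac1{160}$, $\ell<\frac34$ and $\Gamma\ge256\Lambda$.

A formation that is large compared with the gradient may move downhill. In that case, however, only falsified links vote, and there are too few of them to stop the formation from shrinking. The next result shows that the shrinking pays for the descent, and that a formation that is too small must grow.

\begin{prop}[Progress in one window]\label{prop:window}
Let Assumption~\ref{as:mix} and \eqref{eq:gains} hold, let the readings have attack budget $B$, and let $\nu\le\Lambda r^2$ and $0<\theta T\le\beta$. Suppose that, throughout window $k$, $Z\le\beta D$ and the ratios $\theta_i/\theta$, $\ell_i/\ell$, $\Lambda_i/\Lambda$, $\Gamma_i/\Gamma$ lie in $[1-\beta,1+\beta]$. Then
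\begin{equation}\label{eq:prog}
\big[\sigma(c_{k+1})-KD_{k+1}^2\big]-\big[\sigma(c_k)-KD_k^2\big]\ge\theta TD_k\big(\eta\|g_k\|+3\Lambda D_k-2Kr\big),
\end{equation}
and
\begin{equation}\label{eq:grow}
\|g_k\|\ge RD_k\quad\Longrightarrow\quad D_{k+1}\ge(1+\theta T\eta/2)D_k .
\end{equation}
\end{prop}

\begin{proof}
Write $g=g_k$ and $\avg{\cdot}=\avg{\cdot}_{kT}$. Lemma~\ref{lem:geom} applies, and \eqref{eq:g1} gives
\begin{equation}\label{eq:thr}
\Lambda_i\rho_i^2\le1.1\Lambda D_k^2,\qquad 0.9\,\Gamma D_k^2\le\Gamma_i\rho_i^2\le1.1\,\Gamma D_k^2 .
\end{equation}
Expand $\sigma(p_i)$ and $\sigma(p_j)$ at $c_k$ using \eqref{eq:taylor} and \eqref{eq:g2}. The two remainders total at most $2M(0.6D_k)^2\le\Lambda D_k^2$. Also $\nu\le\Lambda D_k^2$, because $D_k\ge r$. By \eqref{eq:g1}, every sound link therefore satisfies
\begin{equation}\label{eq:sound}
|\Delta_{ij}-D_kg^\top d_{ij}|\le\zeta:=4\beta\|g\|D_k+2\Lambda D_k^2 .
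\end{equation}

\emph{Motion of the center.} For $b>0$ and all real $y$ we have $y\sat(y/b)\ge|y|-b/4$. On a sound link, \eqref{eq:thr} and two uses of \eqref{eq:sound} give
\[
s_{ij}D_kg^\top d_{ij}\ge D_k|g^\top d_{ij}|-2\zeta-0.3\Lambda D_k^2 .
\]
On a falsified link the left side is at least $-D_k|g^\top d_{ij}|$. Let $\chi$ indicate the falsified links. Using \eqref{eq:g1} once more, on every link
\[
\frac{\theta_i}{\theta}s_{ij}g^\top e_{ij}\ge(1-2\chi_{ij})D_k|g^\top d_{ij}|-12\beta\|g\|D_k-4.3\Lambda D_k^2 .
\]
The average of the left side is $g^\top(c_{k+1}-c_k)/(\theta T)$. Since $\gamma(B)\ge4\eta$,
\[
g^\top(c_{k+1}-c_k)\ge\theta TD_k\big[(4\eta-12\beta)\|g\|-4.3\Lambda D_k\big].
\]
By \eqref{eq:g2} and $\theta T\le\beta$, we have $M\|c_{k+1}-c_k\|^2\le0.01\,\theta T\Lambda D_k^2$. Thus \eqref{eq:taylor} yields
\begin{equation}\label{eq:ascent}
\sigma(c_{k+1})-\sigma(c_k)\ge\theta TD_k\big(3\eta\|g\|-5\Lambda D_k\big).
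\end{equation}

\emph{Change of the size.} Let $V=\avg{v}\in[0,1]$, and integrate $\dot D/\theta=\sum_i\pi_ih_i/\theta$ over the window. By \eqref{eq:g1}, $\theta_i\rho_i/\theta$ is within $4\beta D_k$ of $D_k$, and $\theta_i\ell_i\rho_i/\theta$ is within $5\beta D_k$ of $\ell D_k$. Moreover, $0\le\theta_i\ell_i/\theta\le1$ and $9\beta\le\eta/4$. Hence
\begin{equation}\label{eq:size}
-\frac\eta4D_k\le\frac{D_{k+1}-D_k}{\theta T}-(V-\ell)D_k\le\frac\eta4D_k+r .
\end{equation}
If $\|g\|\le\Gamma D_k/2$, then \eqref{eq:sound} gives $|\Delta_{ij}|\le0.6\,\Gamma D_k^2$ on sound links. By \eqref{eq:thr} their votes vanish, so $V\le B$. As $V\le1$, it follows that $V\le B+2\|g\|/(\Gamma D_k)$ in every case. Then \eqref{eq:size} gives
\[
D_{k+1}-D_k\le\theta T\big(-\tfrac34\eta D_k+2\|g\|/\Gamma+r\big).
\]
By \eqref{eq:g2}, $(D_{k+1}-D_k)^2\le\frac12\theta T\eta D_k^2$. Therefore
\[
D_{k+1}^2-D_k^2\le\theta TD_k\big(-\eta D_k+4\|g\|/\Gamma+2r\big).
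\]
Multiply by $K$ and subtract from \eqref{eq:ascent}. Since $K\eta=8\Lambda$ and $4K/\Gamma=2\eta$, this proves \eqref{eq:prog}.

\emph{Growth.} Let $\|g\|\ge RD_k$ and $n=g/\|g\|$. On a sound link with $|n^\top d_{ij}|\ge2\eta$, inequality \eqref{eq:sound} gives
\[
|\Delta_{ij}|\ge1.9\,\eta\|g\|D_k-2\Lambda D_k^2\ge3.7\,\Gamma D_k^2\ge2\Gamma_i\rho_i^2,
\]
so $v_{ij}=1$. By Lemma~\ref{lem:count} and the budget, $V\ge(2B+2\eta)-B=\ell+\eta$. The lower bound in \eqref{eq:size} now proves \eqref{eq:grow}.
\end{proof}

\subsection{The closed-loop system}

\begin{theorem}\label{th:main}
Let $\sigma$ be a signal and let Assumption~\ref{as:mix} hold. Let the readings have noise level $\nu=0$ and attack budget $B$, with $\gamma(B)>0$. Let all robots apply \eqref{eq:law} with $r=0$, the gains \eqref{eq:gains}, and
\begin{equation}\label{eq:theta}
0<\theta\le\frac{\eta}{800\max\{\tau,T\}} .
\end{equation}
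Then, for all initial positions and all $\rho_i(0)>0$, the following hold.
\begin{enumerate}
\item[(i)] $p_i(t)\to p_\sigma$ for every $i$, so Problem~\ref{prob} is solved.
\item[(ii)] If $H_\sigma(p_\sigma)\prec-\mu I$ with $\mu>0$, then
\[
\max_i\|p_i(t)-p_\sigma\|\le C\exp\Big(-\frac{\theta\eta^4\mu}{64\Lambda}\,t\Big),
\]
where $C$ depends on the solution.
\item[(iii)] $\limsup_{t\to\infty}\|(p_j-p_i)/D-d_{ij}\|\le16\theta\tau$ for all $i,j$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (iii) follows from Lemma~\ref{lem:shape} and \eqref{eq:Z}. Since $16\theta\tau\le0.8\beta$, Proposition~\ref{prop:window} and Lemma~\ref{lem:geom} apply to all sufficiently late windows, and we consider only those. Put $E_k:=\sigma(c_k)-KD_k^2$. We use only the following weakening of \eqref{eq:prog}:
\begin{equation}\label{eq:E}
E_{k+1}-E_k\ge\theta T\big(\eta\|g_k\|D_k+2\Lambda D_k^2\big).
\end{equation}

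\emph{Step 1: the swarm does not escape.} Suppose that $E_k\le0$ for all $k$. Since $KD_k^2\ge-E_k$ and $2\Lambda/K=\eta/4$, inequality \eqref{eq:E} gives
\begin{equation}\label{eq:esc}
-E_{k+1}\le(1-\theta T\eta/4)(-E_k),\qquad 2\theta T\Lambda D_k^2\le-E_k .
\end{equation}
Hence $\sum_kD_k<\infty$ and $KD_k^2\to0$. By \eqref{eq:g2}, $c_k$ converges to a finite point $c_\infty$. Then $E_k\to\sigma(c_\infty)>0$, a contradiction. So $E_{k_1}>0$ for some $k_1$. As $E_k$ is nondecreasing, $c_k$ lies in the compact set $\{\sigma\ge E_{k_1}\}$ for all $k\ge k_1$.

\emph{Step 2: the swarm does not collapse early.} Let $x_k=\|g_k\|/D_k$. The gradient is $2M$-Lipschitz and $3\Lambda\le\eta R/8$, so \eqref{eq:g2} gives
\[
\|g_{k+1}\|\le\|g_k\|+3\Lambda\theta TD_k\le(x_k+\theta T\eta R/8)D_k .
\]
If $x_k\ge R$, then \eqref{eq:grow} yields
\[
x_{k+1}\le\frac{1+\theta T\eta/8}{1+\theta T\eta/2}\,x_k\le(1-\theta T\eta/4)\,x_k .
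\]
If $x_k<R$, then $D_{k+1}\ge(1-1.03\,\theta T)D_k$ yields $x_{k+1}\le2R$. The first case cannot last forever, and both cases preserve the bound $x_k\le2R$. Thus $\|g_k\|\le2RD_k$ for all large $k$.

\emph{Step 3: convergence.} Let $U_k:=\sigma(p_\sigma)-E_k=[\sigma(p_\sigma)-\sigma(c_k)]+KD_k^2\ge0$. By Step 2 and \eqref{eq:E}, for large $k$,
\begin{equation}\label{eq:U}
U_k-U_{k+1}\ge\theta T\Big(\frac{\eta^4}{64\Lambda}\|g_k\|^2+\frac\eta4KD_k^2\Big).
\end{equation}
The left side is summable, so $\|g_k\|^2+KD_k^2\to0$ along a subsequence. By Step 1 and the uniqueness of the critical point, $c_k\to p_\sigma$ along this subsequence, and hence $U_k\to0$ along it. By monotonicity, the whole sequence $U_k$ tends to zero. Therefore $D_k\to0$ and $\sigma(c_k)\to\sigma(p_\sigma)$, which forces $c_k\to p_\sigma$. Now \eqref{eq:g2} gives (i).

\emph{Step 4: the rate.} Under the hypothesis of (ii), $\sigma$ is $\mu$-strongly concave on a ball around $p_\sigma$. For large $k$ this gives
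\[
\frac\mu2\|c_k-p_\sigma\|^2\le\sigma(p_\sigma)-\sigma(c_k)\le\frac{\|g_k\|^2}{2\mu}.
\]
Since $\mu\le2M\le2\Lambda$, we have $\eta^4\mu/(32\Lambda)\le\eta/4$, and \eqref{eq:U} implies
\begin{equation}\label{eq:rate}
U_{k+1}\le\Big(1-\frac{\theta T\eta^4\mu}{32\Lambda}\Big)U_k .
\end{equation}
In window $k$ we have $\|p_i-p_\sigma\|\le\sqrt{2U_k/\mu}+0.6\sqrt{U_k/K}$, which proves (ii).
\end{proof}

\begin{remark}[Time scales]
The swarm must still move slowly compared with the spread of information. That requirement is now the explicit inequality \eqref{eq:theta}, which involves neither the field, nor the initial state, nor a target precision. The field enters the design only through $\Lambda\ge M$.
\end{remark}

\subsection{Gains that need no knowledge of the field or the network}
Theorem~\ref{th:main} uses bounds on $M$, $\tau$, $T$ and $\gamma(B)$. These can be dropped at the price of a slower guaranteed rate. Let robot $i$ have a clock reading $t+t_i$, with an arbitrary offset $t_i\ge1$. Fix $\alpha\in(0,\frac17)$ and set
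\begin{equation}\label{eq:sched}
\theta_i=(t+t_i)^{-2\alpha},\quad\ell_i=B+(t+t_i)^{-\alpha},\quad\Lambda_i=(t+t_i)^{\alpha},\quad\Gamma_i=16(t+t_i)^{3\alpha}.
\end{equation}

\begin{theorem}\label{th:free}
Let $\sigma$ be a signal and let Assumption~\ref{as:mix} hold. Suppose that $\nu=0$ and that, for some $T$, the readings have attack budget $B$ with $\gamma(B)>0$. Under \eqref{eq:law} with $r=0$ and the gains \eqref{eq:sched}, for all initial positions and all $\rho_i(0)>0$,
\[
p_i(t)\to p_\sigma\quad\text{and}\quad(p_j-p_i)/D\to d_{ij}\qquad\text{for all }i,j.
\]
If $H_\sigma(p_\sigma)\prec0$, then $\max_i\|p_i(t)-p_\sigma\|=O(\exp(-\lambda t^{1-7\alpha}))$ for some $\lambda>0$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:shape} applies from some time on, and shows that $Z/D$ is bounded. Applying it again with $t_0=t/2$ gives $Z/D=O(t^{-2\alpha})$, which proves the claim on the shape.

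In window $k$, take the nominal values $\eta=(kT)^{-\alpha}$, $\theta=\eta^2$, $\Lambda=1/\eta$, $\ell=B+\eta$ and $\Gamma=16/\eta^3$. For large $k$ they satisfy \eqref{eq:gains}. The tolerance $\beta$ is of order $k^{-\alpha}$, whereas $\theta T$ and $Z/D$ are $O(k^{-2\alpha})$ and the gain ratios are $1+O(1/k)$. So Proposition~\ref{prop:window} applies for large $k$, with $K_k=8(kT)^{2\alpha}$ and $R_k=32(kT)^{4\alpha}$.

Put $E_k=\sigma(c_k)-K_kD_k^2$. We have $K_{k+1}-K_k=O(k^{2\alpha-1})=o(\theta\Lambda)$ and $D_{k+1}\le2D_k$. Hence $(K_{k+1}-K_k)D_{k+1}^2\le\theta T\Lambda D_k^2$ for large $k$, and \eqref{eq:prog} again implies \eqref{eq:E}.

We now follow the four steps of the previous proof. In Step 1, $\theta\eta=(kT)^{-3\alpha}$, so \eqref{eq:esc} gives $D_k=O(\exp(-\lambda'k^{1-3\alpha}))$ for some $\lambda'>0$. Thus $\sum_kD_k<\infty$ and $K_kD_k^2\to0$, as that step requires. Step 2 gives $\|g_k\|\le2R_kD_k$ for large $k$, because $\sum_k\theta\eta=\infty$ and $R_k$ is increasing. In Step 3, both coefficients in \eqref{eq:U} are at least $T(kT)^{-7\alpha}/64$. This sequence is not summable, so the required subsequence exists and convergence follows. Finally, the factor in \eqref{eq:rate} equals $1-\mu T(kT)^{-7\alpha}/32$, and multiplying these factors gives the rate.
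\end{proof}

\section{Resilience and its limits}\label{sec:res}

\subsection{Robots that leave or join}
The estimators of \cite{bautista} rely on their states summing to zero, a property that the loss of a robot generally destroys. The law \eqref{eq:law} relies on no such invariant.

\begin{coroll}\label{cor:fail}
Let the robots use the law of Theorem~\ref{th:free}. Suppose that finitely many robots leave or join, each newcomer starting with any $\rho_i>0$. If the final team satisfies the assumptions of Theorem~\ref{th:free} from some time on, then all its members converge to $p_\sigma$, without any reset or retuning. If the team splits permanently into groups with no links between them, the same holds for each group that satisfies those assumptions.
\end{coroll}
\begin{proof}
Move the origin of time past the last change. Theorem~\ref{th:free} allows any state with positive $\rho_i$, any clock offsets, and an uncentered reference deployment.
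\end{proof}

\subsection{Sharpness of the margin condition}

\begin{prop}[A negative margin defeats the law]\label{prop:sharp}
Let the weights be constant and satisfy Assumption~\ref{as:mix}, and suppose that $\gamma_0:=-\gamma(B)>0$. Consider \eqref{eq:law} with any $r\ge0$ and any constant gains such that $\ell\le1$ and $\theta\le\gamma_0/(3200\max\{\tau,T\})$. For every signal, there are an attack of budget $B$ and an initial state in exact formation for which the robots do not all converge to $p_\sigma$.
\end{prop}
\begin{proof}
With constant weights, only the time averages of the $\chi_{ij}$ enter the margin. By compactness, the infimum is attained at a unit vector $n$ and constants $\chi_{ij}\in[0,1]$. During the first fraction $\chi_{ij}$ of each window, let the attacker set $\Delta_{ij}=\Lambda\rho_i^2\operatorname{sign}(n^\top d_{ij})$. This schedule is $T$-periodic, so the attack has budget $B$.

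Start with equal $\rho_i$ and with $p_i(0)=c_0+\rho_i(0)d_i$, where $n^\top(c_0-p_\sigma)>0$. Then $Z(0)=0$. By Lemma~\ref{lem:shape}, Lemma~\ref{lem:geom} applies to every window with $\beta=\gamma_0/160$. We have $s_{ij}n^\top d_{ij}=|n^\top d_{ij}|$ while a link is attacked, and $s_{ij}n^\top d_{ij}\ge-|n^\top d_{ij}|$ otherwise. Thus
\[
n^\top(c_{k+1}-c_k)\ge\theta TD_k(\gamma_0-4\beta)>0,
\]
and $c_k$ stays away from $p_\sigma$.

Some pair has $\|d_{ij}\|\ge\gamma_0$, and for it \eqref{eq:g1} gives $\|e_{ij}\|\ge(\gamma_0-4\beta)D_k$. If all robots converged to $p_\sigma$, we would get $D_k\to0$, and then $c_k\to p_\sigma$ by \eqref{eq:g2}. This is a contradiction.
\end{proof}

This statement concerns the law \eqref{eq:law}, and other laws may tolerate larger budgets. We leave the boundary case $\gamma(B)=0$ undecided.

\subsection{Noise and a minimum formation size}\label{sec:noise}

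\begin{prop}[Practical convergence]\label{prop:noise}
Let $\sigma$ be a signal, let Assumption~\ref{as:mix}, \eqref{eq:gains} and \eqref{eq:theta} hold, and fix $c_0\in\R^m$. There are $r_0>0$ and a function $\omega$, with $\omega(r)\to0$ as $r\to0$, such that the following is true. Let $0<r\le r_0$, let the readings have noise level $\nu\le\Lambda r^2$ and attack budget $B$, and start from $\rho_i(0)=r$, $p_i(0)=c_0+rd_i$. Then
\[
\|p_j(t)-p_i(t)\|\ge(\|d_{ij}\|-16\theta\tau)\,r\quad\text{for all }t\ge0,\qquad
\limsup_{t\to\infty}\max_i\|p_i(t)-p_\sigma\|\le\omega(r).
\]
If $H_\sigma(p_\sigma)\prec0$, one may take $\omega(r)=O(r)$.
\end{prop}
\begin{proof}
Since $Z(0)=0$, Lemma~\ref{lem:shape} gives $Z\le16\theta\tau D$ at all times. With \eqref{eq:Z} and $D\ge r$, this proves the first bound. It also makes Proposition~\ref{prop:window} valid in every window.

Let $U_k=\sigma(p_\sigma)-\sigma(c_k)+KD_k^2$, and call $k$ \emph{slow} if $\eta\|g_k\|+3\Lambda D_k\le3Kr$. If $k$ is not slow, \eqref{eq:prog} gives $U_{k+1}\le U_k-\theta TKr^2$. If $k$ is slow, then $\|g_k\|\le24\Lambda r/\eta^2$ and $D_k\le8r/\eta$, and \eqref{eq:prog} gives $U_{k+1}\le U_k+2\theta TKrD_k\le U_k+Kr^2$.

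On the compact set $\mathcal S=\{\sigma\ge\sigma(c_0)/2\}$, define
\[
\bar U(r):=\max\big\{\sigma(p_\sigma)-\sigma(y):y\in\mathcal S,\ \|\nabla\sigma(y)\|\le24\Lambda r/\eta^2\big\}+(64/\eta^2+1)Kr^2 .
\]
Because the critical point is unique, $\bar U(r)\to0$ as $r\to0$, and $\bar U(r)=O(r^2)$ if $H_\sigma(p_\sigma)\prec0$. If $k$ is slow and $c_k\in\mathcal S$, then $U_{k+1}\le\bar U(r)$.

Put $U^*=\sigma(p_\sigma)-\sigma(c_0)/2$, and choose $r_0$ so that $U_0\le U^*$ and $\bar U(r)\le U^*$ for $r\le r_0$. Since $U_k\le U^*$ implies $c_k\in\mathcal S$, induction gives $U_k\le U^*$ for all $k$. As $U_k\ge0$, some index is slow, and after it $U_k\le\bar U(r)$ forever. This bounds both $\sigma(p_\sigma)-\sigma(c_k)$ and $KD_k^2$ by $\bar U(r)$. Together with \eqref{eq:g2}, and with the quadratic decay of $\sigma$ near a non-degenerate maximum, it gives the remaining claims.
\end{proof}

For small $\nu>0$ and a non-degenerate maximum, the choice $r=\sqrt{\nu/\Lambda}$ thus gives an ultimate error $O(\sqrt\nu)$. If moreover $16\theta\tau<\min_{i\ne j}\|d_{ij}\|$, the robots keep a positive distance from each other throughout.

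\section{Conclusion}\label{sec:con}
Pairwise comparisons and a vote on the formation size are enough for exact, global source seeking by single integrators. This holds on every uniformly mixing network with a positive ascent margin, provided that the sound readings are noise-free. Three questions remain open. The first is whether exponential convergence is possible without any bound on the curvature or the network. The second is whether the law can tolerate robots that also lie about their size variable or move maliciously. The third is how to carry it over to vehicles with constant speed.

\appendices

\section{Proof of Proposition~\ref{prop:net}}\label{app:net}
(i) The matrix $Y(t)=e^{t-s}\Phi(t,s)$ solves $\dot Y=(I-L)Y$, and $I-L$ has nonnegative entries. Hence $Y(t)\ge I+\int_s^t(I-L)$ entrywise. So the diagonal entries of $\Phi(t+T,t)$, and the entries of the links with $\int_t^{t+T}a_{ij}\ge\delta$, are at least $\min\{1,\delta\}e^{-T}$.

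By strong connectivity, the set of robots reached from a given robot through these entries grows in each interval of length $T$, until it contains all robots. Therefore every entry of $\Phi(t+(N-1)T,t)$ is at least $\xi:=(\min\{1,\delta\}e^{-T})^{N-1}$. Such a stochastic matrix contracts $\osc$ by the factor $1-\xi$, which gives Assumption~\ref{as:mix}. The identity $\pi(t)^\top=\pi(t+(N-1)T)^\top\Phi(t+(N-1)T,t)$ gives $\pi_i(t)\ge\xi$.

By non-degeneracy, $w:=\min_{\|n\|=1}\max_{i,j}n^\top d_{ij}>0$. Given $n$ and $t$, join a maximizing pair by a path of at most $N-1$ of the links above. One of these links has $|n^\top d_{ij}|\ge w/(N-1)$. Hence $\gamma(0)\ge\xi\delta w/((N-1)T)>0$.

(ii) Subtract a constant from $z$ so that $\|z\|\le\frac12\sqrt N\osc z$. The spectral theorem then gives $\osc(e^{-L\tau}z)\le\sqrt2e^{-\lambda_2\tau}\|z\|\le\frac12\osc z$. For the margin, put $y_i=n^\top d_i$. Since $|y_j-y_i|\le1$,
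\[
\frac1N\sum_{i,j}a_{ij}|y_j-y_i|\ge\frac1N\sum_{i,j}a_{ij}(y_j-y_i)^2=\frac2Ny^\top Ly\ge2\lambda_2\,n^\top P(d)\,n .
\]
\hfill$\square$

\section{Proof of Lemma~\ref{lem:shape}}\label{app:shape}
By \eqref{eq:cl} and \eqref{eq:Z}, both $\|f_i\|$ and $|h_i|$ are at most $\bar\theta(D+Z)$. Thus $\osc f+\osc h\le4\bar\theta(D+Z)$. Variation of constants and \eqref{eq:contr} give $Z\le W$, where
\[
W(t):=2e^{-\kappa(t-t_0)}Z(t_0)+8\bar\theta\int_{t_0}^te^{-\kappa(t-s)}\big(D(s)+Z(s)\big)\,ds .
\]
Hence $\dot W\le-(\kappa-8\bar\theta)W+8\bar\theta D$. Also $\dot D\ge-\bar\theta D$, because $|h_i|\le\bar\theta\rho_i$. It follows that
\[
\frac{d}{dt}\frac WD\le-(\kappa-9\bar\theta)\frac WD+8\bar\theta\le-\frac1{2\tau}\frac WD+8\bar\theta ,
\]
where we used $\ln2-9/50>1/2$. Integrating proves the claim. \hfill$\square$

\section{Proof of Lemma~\ref{lem:geom}}\label{app:geom}
From $|h_i|\le\theta_i\rho_i$ we get $|\dot D|\le(1+\beta)\theta D$. In window $k$, therefore,
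\[
|D-D_k|\le(e^{(1+\beta)\beta}-1)D_k\le1.1\beta D_k,\qquad Z\le\beta D\le1.1\beta D_k .
\]
By \eqref{eq:Z}, both $|\rho_i-D_k|$ and $\|e_{ij}-D_kd_{ij}\|$ are at most $2.2\beta D_k$. Multiplying $\rho_i$ or $e_{ij}$ by $\theta_i/\theta$ adds at most $\beta(1+2.2\beta)D_k$ to these errors. This proves \eqref{eq:g1}.

Consequently $\|f_i\|$ and $|h_i|$ are at most $(1+4\beta)\theta D_k\le1.03\,\theta D_k$, which bounds $\dot c$ and $\dot D$. Finally,
\[
\|p_i-c_k\|\le\|q_i-c\|+\tfrac12\rho_i+\|c-c_k\|\le\big(1.1\beta+\tfrac12+2\beta+1.03\beta\big)D_k\le0.6\,D_k .
\]
\hfill$\square$

\end{document}
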